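\documentclass[a4paper,fleqn]{article}

\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}

\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\bu}{\mathbf{u}}

\title{On the Limits of Spectral Clustering in Multigrid Methods\\ with Local Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We determine how tightly a V-cycle with local operators and standard
  coarsening can cluster the spectrum of a $(2d+1)$-point diffusion matrix with
  arbitrary uniformly elliptic coefficients, for $d\ge2$ and mesh size $1/n$.
  If every component is free apart from its stencil radius $r$, the best
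  convergence factor of a V(1,1)-cycle is $\exp(-\Theta(r^{d/(d-1)}))$, up to a
  factor $\log^4 n$. This holds from a constant radius up to radii of order
  $n^{1-1/d}$, the order at which the cycle can become direct. The lower bound
  extends to Krylov acceleration. For the Poisson matrix we also prove that a
  K-cycle with bounded stencils and a fixed number of smoothings cannot keep a
  diagonalizable two-level operator with two nonzero eigenvalues on every level
  as the mesh is refined.
\end{abstract}

\section{Introduction}\label{sec:intro}

A multigrid method replaces a large linear system by a hierarchy of smaller ones
and performs only local work on each of them~\citep{Hackbusch1985}. Its
efficiency rests on three requirements:
\begin{itemize}
\item the number of unknowns drops by a fixed factor from level to level;
\item the smoothers, transfer operators and coarse matrices have small stencils, and
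\item the spectrum of the preconditioned matrix is clustered.
\end{itemize}
In one dimension all three can be met perfectly, since cyclic reduction is a
direct V-cycle with three-point stencils.

Recently, \citet{LMO2025} met the third requirement in a purely algebraic
setting. Under invertibility and diagonalizability assumptions, their symmetric
two-level method with $m$ block Jacobi pre- and post-smoothings has the spectrum
$\{1,1-(2m+1)^{-2}\}$, and the associated K-cycle is direct. The operators of this
method fill in as the recursion proceeds. The authors leave open what becomes of
the two-point spectrum once these operators are approximated.

In this manuscript we study that question for diffusion problems on Cartesian
grids, and we do so for all local approximations at once. We fix only the grids,
which have mesh sizes $1/n,2/n,4/n,\dots$, and the stencil radius $r$, measured in
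mesh sizes of the current level. The entries of all operators are free. They may
vary from point to point and depend on the whole system matrix. For the
$(2d+1)$-point scheme in dimension $d\ge2$, with uniformly elliptic but otherwise
arbitrary coefficients, we obtain the following results.
\begin{itemize}
\item Clustering can improve faster than exponentially in $r$. For every $r$
  above a constant there is a symmetric Galerkin V-cycle with regular smoothers
  whose convergence factor is at most $(\log_2n)^4\exp(-c\,r^{d/(d-1)})$
  (Theorem~\ref{thm:upper}).
\item The exponent $d/(d-1)$ is optimal. For any V-cycle with $m$ smoothings there
  is a right-hand side on which $q$ steps of every Krylov subspace method leave a
  relative error of at least $\exp(-C(qmr)^{d/(d-1)})$, provided
  $qmr\le c\,n^{1-1/d}$ (Theorem~\ref{thm:lower}). In particular, a nonsingular
  symmetric V-cycle has at least $c\,n^{1-1/d}/(mr)$ distinct eigenvalues, whereas a
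  direct V-cycle exists with $r=O(n^{1-1/d})$. For $d\ge3$ the lower bound also
  holds for W-cycles, with a different exponent.
\item For the two-dimensional Poisson matrix, suppose that the two-level
  preconditioned matrices on the first $k$ levels are nonsingular and have minimal
  polynomials of bounded degree. Then, on fine enough grids, the coarse matrix on
  level $k$ has radius at least $c\,2^k$, where $c$ does not depend on that degree
  or on the number of smoothings (Theorem~\ref{thm:kcycle}). Nested dissection
  attains this growth.
\end{itemize}
It follows that the fill-in of the direct K-cycle is not an artifact of its
particular operators. For the Poisson matrix with standard coarsening, no choice
of operators with bounded stencils gives such a cycle on all grids, in any
dimension $d\ge2$ (Corollary~\ref{cor:kcycle}).

The three proofs use different ideas. For the first, we run Schwarz sweeps with
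growing subdomains on the finest grid and show that their corrections lie, up to
a very small error, in nested spaces of low local dimension. For the second, we
observe that fine levels carry much information over short distances, while coarse
levels carry little information over long distances. This count is inconclusive
for the K-cycle in two dimensions. There we use discrete harmonic exponentials to
show that what one coarse solve contributes to a large square can be discarded
entirely on some smaller square.

We fix the model problem and the class of cycles in Section~\ref{sec:background}.
Section~\ref{sec:method} describes the new V-cycle, and
Section~\ref{sec:analysis} analyzes its error propagation operator.
Section~\ref{sec:limits} proves the matching lower bound, and
Section~\ref{sec:kcycle} treats direct K-cycles. We discuss what the results mean
for practical methods in Section~\ref{sec:practice} and collect the remaining
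questions in Section~\ref{sec:conclusion}.

\subsection{Existing methods}

Exact clustering with local operators was found for a one-dimensional
discontinuous Galerkin problem by \citet{LuceroLorcaGander2022}. In higher
dimensions, classical direct hierarchies such as nested
dissection~\citep{George1973} and total reduction~\citep{SchroederTrottenberg1973}
have growing stencils. The lower bound of \citet{HoffmanMartinRose1973} explains
the fill-in of symmetric Gaussian elimination, but it does not cover smoothing,
general transfer operators or Krylov acceleration.

For unpreconditioned conjugate gradients, the limit imposed by locality is examined
by \citet{Ruede2026}. Balancing the speed of coarse levels against their bandwidth
is known from lower bounds for data movement on pyramid
computers~\citep{MillerStout1987}. Theorem~\ref{thm:lower} combines a linear
algebraic form of that idea with the recurrence behind marching
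methods~\citep{BankRose1977}.

Upper bounds for rough coefficients rely on approximating harmonic functions
locally from a space of small dimension $\mu$. The closest results are:
\begin{itemize}
\item errors of essentially $\exp(-c\mu^{1/(d+1)})$ for hierarchical
  matrices~\citep{BebendorfHackbusch2003}, their nested
  variants~\citep{Boerm2010} and generalized finite
  elements~\citep{BabuskaLipton2011};
\item the improvement to $\exp(-c\mu^{1/d})$ by \citet{Ma2023}, and its use in
  two-level Schwarz methods~\citep{StrehlowMaScheichl2024}, see also
  \citep{KrzysikSouthworthAlDaas2026} for two-level algebraic multigrid with
  spectral coarse spaces;
\item the super-localized bases of \citet{HauckPeterseim2023}, for which a decay
  with the exponent $d/(d-1)$ is observed numerically and justified under a
  conjecture.
\end{itemize}
A stencil of radius $r$ contains about $r^d$ points, so the first two items
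correspond to at best exponential decay in $r$. Our coarse spaces are of
generalized finite element type. We bound their dimension with a determinant
argument that \citet{ColdingMinicozzi1998} used to count harmonic functions of
polynomial growth. Our basis differs from that of \citet{HauckPeterseim2023}, and
we make no claim about their conjecture.

\section{Background}\label{sec:background}

Let $d\ge2$, $n=2^J\ge4$ and $\Omega=\{1,\dots,n-1\}^d$. Every edge $\{x,y\}$ of
$\Z^d$ carries a coefficient $a_{xy}\in[1,\Lambda]$, and we set
\begin{equation*}
  (\mathcal{L}u)(x)=\sum_{y\sim x}a_{xy}\bigl(u(x)-u(y)\bigr).
\end{equation*}
Vectors indexed by $\Omega$ are extended by zero, and $L$ is the matrix of
$\mathcal{L}$ on such vectors. It is symmetric positive definite, with energy norm
$\|u\|_L=(u^*Lu)^{1/2}$. If $a_{xy}\equiv1$ we call $L$ the Poisson matrix. The
symbols $c,C,C_0,C_1,\dots$ denote positive constants that depend only on $d$ and
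$\Lambda$. For points, $|x|$ is the maximum norm, and
$Q(z,t)=\{x\in\Z^d:|x-z|\le t\}$.

The unknowns of level $k$ are indexed by $\Omega_k=\Omega\cap2^k\Z^d$, for
$k=0,\dots,K$. Each level has a matrix $L_k$, with $L_0=L$. For $k<K$ there are
smoothers $S_{k,i}^{-1}$, a prolongation $P_k$ from $\Omega_{k+1}$ to $\Omega_k$, a
restriction $R_k$, and a polynomial $p_k$ of degree less than the cycle index
$\gamma$. Starting from a given matrix $M_K^{-1}$ on the coarsest level,
Algorithm~\ref{alg:cycle} defines the linear operators\footnote{The notation
  $S^{-1}$, $M^{-1}$ does not presuppose that these matrices are nonsingular. A
  nonsingular smoother is called regular.} $M_k^{-1}$. We write $M^{-1}=M_0^{-1}$,
and the error propagation operator is $E=I-M^{-1}L$.

\begin{algorithm}
  \caption{Cycle$_k(v)$, with $m\ge1$ pre- and post-smoothings}
  \begin{algorithmic}[1]
    \State $u\leftarrow0$
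    \For{$i=1,\dots,m$}
    \State $u\leftarrow u+S_{k,i}^{-1}(v-L_ku)$
    \EndFor
    \State $u\leftarrow u+P_k\,p_k(M_{k+1}^{-1}L_{k+1})\,M_{k+1}^{-1}R_k(v-L_ku)$
    \Comment{at most $\gamma$ recursive calls}
    \For{$i=m+1,\dots,2m$}
    \State $u\leftarrow u+S_{k,i}^{-1}(v-L_ku)$
    \EndFor
    \State \textbf{return} $u$
  \end{algorithmic}
  \label{alg:cycle}
\end{algorithm}

The V-cycle has $\gamma=1$ and $p_k=1$, and the W-cycle has $\gamma=2$ and
$p_k(t)=2-t$. A K-cycle~\citep{NotayVassilevski2008} lets a Krylov subspace method
choose $p_k$. If all its preconditioned matrices are nonsingular with minimal
polynomials of degree at most $\gamma$, the coarse solves are exact and can be
written with fixed polynomials. The direct K-cycle of \citet{LMO2025} is of this
kind, with $\gamma=2$.

\begin{definition}\label{def:radius}
  A matrix indexed by grid points has \emph{range} $t$ if its $(x,y)$ entry
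  vanishes whenever $|x-y|>t$. A matrix of level $k$ has \emph{radius}
  $r\in\mathbb{N}$ if it has range $r2^k$. A cycle has radius $r$ if all of the
  matrices $L_k$, $S_{k,i}^{-1}$, $P_k$, $R_k$ and $M_K^{-1}$ do.
\end{definition}

Nothing else is assumed in the lower bounds. The entries may be complex, and the
coarse matrices need not be Galerkin products. Jacobi, block Jacobi, multicolor
Gauss--Seidel and colored Schwarz smoothers with bounded blocks all have bounded
radius. The condition on $M_K^{-1}$ holds automatically once $\Omega_K$ has at most
$r$ points in each direction.

We call a V-cycle with $m=1$ and real entries a \emph{symmetric Galerkin V-cycle} if
$R_k=P_k^T$, $L_{k+1}=P_k^TL_kP_k$, $M_K^{-1}$ is symmetric, and each post-smoother
is the transpose of the pre-smoother.

\section{New clustered method}\label{sec:method}

All vectors in this section and the next are real. The method has two parameters,
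a power of two $s\ge4$ and an integer $\ell\ge1$. We set $h_k=2^ks$ and let $K$ be
the least nonnegative integer with $32h_K\ge n$. If $K\ge1$, then $32h_K=n$.

\subsection{Ideal sweeps}

The \emph{patches} of level $k$ are the sets
\begin{equation*}
  \{x\in\Omega:|x-y|<32h_k\},\qquad y\in32h_k\Z^d .
\end{equation*}
We color them by the residue of $y/(32h_k)$ modulo $3$, so that two patches of one
color are more than $32h_k$ apart. A \emph{step} is a pair of a level and a color.
We number the steps $i=1,\dots,i_{\max}$, where $i_{\max}=3^d(K+1)$, in order of
increasing level. Let $\omega_i$ be the union of the patches of step $i$, and let
$\Pi_i$ be the $L$-orthogonal projection onto the vectors supported in $\omega_i$.
For an initial error $e_0$ put $e_i=(I-\Pi_i)e_{i-1}$. Then
\begin{equation}\label{eq:ideal}
  \mathcal{L}e_i=0\text{ on }\omega_i,\qquad
  e_i=e_{i-1}\text{ outside }\omega_i,\qquad
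  \|e_i\|_L\le\|e_0\|_L,\qquad e_{i_{\max}}=0 .
\end{equation}
The last equality holds because one patch of level $K$ is all of $\Omega$. These
sweeps work entirely on the finest grid. We now build coarse spaces in which they
can be imitated.

\subsection{Local spaces}

For $1\le k\le K$ let $Z_k=h_k\Z^d\cap[0,n]^d$, and for $z\in Z_k$ let
$Q_{k,z}=Q(z,3h_k)$ and $Q^*_{k,z}=Q(z,4h_k)$. A \emph{pattern} at $(k,z)$ is a list
of sets of the form
\begin{equation*}
  (A_1,\dots,A_\nu)=(\omega_{i'}\cap Q^*_{k,z},\ \omega_{i'+1}\cap Q^*_{k,z},\ \dots,\
  \omega_{i'+\nu-1}\cap Q^*_{k,z}),\qquad 2\le\nu\le2\cdot3^d,
\end{equation*}
where step $i'$ has level at least $k-1$. Each $A_j$ is a union of relatively open
faces, of any dimension, of the mesh $h_k\Z^d$, and $Q^*_{k,z}$ contains $17^d$ such
faces. Hence there are at most $C$ distinct patterns at $(k,z)$, however many levels
there are.

\begin{definition}\label{def:chain}
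  A \emph{chain} for the pattern $(A_1,\dots,A_\nu)$ at $(k,z)$ is a tuple
  $\bu=(u_1,\dots,u_\nu)$ of functions on $Q^*_{k,z}$ such that, with $u_0=0$,
  \begin{equation*}
    u_j=u_{j-1}\text{ on }Q^*_{k,z}\setminus A_j,\qquad
    \mathcal{L}u_j=0\text{ on }A_j\cap Q(z,4h_k-1),\qquad j=1,\dots,\nu .
  \end{equation*}
  Its \emph{correction} is $\partial\bu=u_{\nu-1}-u_\nu$, which is supported in $A_\nu$.
\end{definition}

The chains of one pattern form a vector space. If $j<k$ and
$Q^*_{j,y}\subset Q^*_{k,z}$, then patterns and chains at $(k,z)$ restrict to
patterns and chains at $(j,y)$. We use the same symbol for a chain and its
restriction.

\begin{lemma}\label{lem:history}
  Let $i$ be a step of level $k\ge1$ and let $z\in Z_k$. There is a step $i'$ of
  level $k-1$ such that $(e_{i'},\dots,e_i)$, restricted to $Q^*_{k,z}$, is a chain.
\end{lemma}
\begin{proof}
  Take $y\in16h_k\Z^d$ with $|z-y|\le8h_k$. The patch of level $k-1$ centered at $y$
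  contains $Q^*_{k,z}\cap\Omega$. Let $i'$ be its step. Then $e_{i'}$ vanishes on
  $Q^*_{k,z}\setminus\omega_{i'}$, since this set lies outside $\Omega$. The remaining
  conditions follow from~\eqref{eq:ideal}.
\end{proof}

For a cube $Q$ we write
\begin{equation*}
  \En_Q(\bu)=\sum_{j=1}^{\nu}\ \sum_{\text{edges }\{x,y\}\subset Q}
  a_{xy}\bigl(u_j(x)-u_j(y)\bigr)^2,\qquad
  \|\bu\|_{k,z}^2=\En_{Q_{k,z}}(\bu)+h_k^{-2}\sum_{j=1}^{\nu}\sum_{x\in Q_{k,z}}u_j(x)^2 .
\end{equation*}
In Proposition~\ref{prop:width} we construct, for every pattern at $(k,z)$, a linear
map $\pi_{k,z}$ of its space of chains into itself such that
\begin{equation}\label{eq:pi}
  \operatorname{rank}\pi_{k,z}\le C\ell^{d-1},\qquad
  \|\bu-\pi_{k,z}\bu\|_{k,z}\le\varepsilon\,\En_{Q^*_{k,z}}(\bu)^{1/2},\qquad
  \varepsilon=\begin{cases}Ce^{-\ell},&\ell<n,\\ 0,&\ell\ge n.\end{cases}
\end{equation}
The dependence on the pattern is suppressed in the notation.

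\subsection{Transfer operators and smoothers}

The hat functions $\chi_{k,z}(x)=\prod_{j=1}^d\max\{0,1-|x_j-z_j|/h_k\}$ satisfy, on
$[0,n]^d$,
\begin{equation}\label{eq:hat}
  \sum_{z\in Z_k}\chi_{k,z}=1,\qquad
  \chi_{k,z}=\sum_{y\in Z_j}\chi_{k,z}(y)\,\chi_{j,y}\quad(1\le j\le k).
\end{equation}
To each chain $\bu$ at $(k,z)$ we associate a vector on $\Omega$ by the recursion
\begin{equation}\label{eq:psi}
  \psi_{1,z}(\bu)=\chi_{1,z}\,\partial\bu,\qquad
  \psi_{k,z}(\bu)=\sum_{y\in Z_{k-1}}\chi_{k,z}(y)\,\psi_{k-1,y}(\pi_{k-1,y}\bu).
\end{equation}
If $j<k$, $y\in Z_j$ and $\chi_{k,z}(y)\ne0$, then $|y-z|\le h_k-h_j$, and so
\begin{equation}\label{eq:inside}
  Q^*_{j,y}\subset Q_{k,z}.
\end{equation}
Thus $\psi_{k,z}$ is well defined and linear. By induction, $\psi_{k,z}(\bu)$ is
supported in $A_\nu\cap Q(z,h_k)$.

For every pattern at $(k,z)$ choose a basis of the range of $\pi_{k,z}$. The images
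of these basis vectors under $\psi_{k,z}$ are the \emph{generators} at $(k,z)$. There
are at most $C_1\ell^{d-1}$ of them. The sets $\{x\in\Omega_k:|x-z|<h_k/2\}$,
$z\in Z_k$, are disjoint and have at least $(s/2-1)^d$ points each. We therefore
take $s$ large enough and choose $\ell$ as the largest integer with
\begin{equation}\label{eq:ell}
  C_1\ell^{d-1}\le(s/2-1)^d,\qquad\text{so that}\qquad \ell\ge c\,s^{d/(d-1)} .
\end{equation}
We attach the generators at $(k,z)$ to distinct points of the corresponding set, and
the zero vector to every unused point of $\Omega_k$. Let $\Phi_k$ be the matrix with
these columns, and let $\Phi_0=I$, so that the generators of level $0$ are the unit
vectors.

Put $P_0=\Phi_1$. For $k\ge1$, expanding the chains $\pi_{k,y}\bu$ in~\eqref{eq:psi}
in the chosen bases gives a matrix $P_k$ with $\Phi_{k+1}=\Phi_kP_k$. We set
$R_k=P_k^T$ and $L_k=\Phi_k^TL\Phi_k$.

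For a step $i$ of level $k$, take the principal submatrix of $L_k$ that belongs to the
nonzero generators supported in $\omega_i$. Let $D_i$ be its pseudoinverse, padded
with zeros. The pre-smoother performs the updates
\begin{equation}\label{eq:sweep}
  u\leftarrow u+D_i(v-L_ku)
\end{equation}
for the $3^d$ steps of level $k$ in order, and the post-smoother performs them in
reverse order. This is one overlapping block Gauss--Seidel sweep, and we regard it as
a single smoother $S_k^{-1}$. The matrix $M_K^{-1}$ consists of a forward and a
backward sweep.

\begin{lemma}\label{lem:structure}
  The method is a symmetric Galerkin V-cycle of radius at most $C_2s$. For a step $i$
  of level $k$, let $\hat\Pi_i$ be the $L$-orthogonal projection onto the span of the
  generators of level $k$ that are supported in $\omega_i$. Then
  \begin{equation*}
    \|E\|_L=\|\hat E\|_L^2,\qquad \hat E=(I-\hat\Pi_{i_{\max}})\cdots(I-\hat\Pi_1).
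  \end{equation*}
\end{lemma}
\begin{proof}
  By construction $P_k$ has range $3h_k$. Since $L_{k+1}=P_k^TL_kP_k$, induction shows
  that $L_k$ has range $6h_k$. A generator supported in $\omega_i$ lies in a single
  patch, because its support has diameter at most $2h_k$. Generators in different
  patches of $\omega_i$ are $L$-orthogonal. Hence $D_i$ is block diagonal with one
  block per patch, and it has range $Ch_k$. The smoothers and $M_K^{-1}$ are sums of
  products of at most $4\cdot3^d$ factors $D_i$ and $L_k$, which proves the bound on
  the radius.

  Because the coarse matrices are Galerkin products, the residual $v-L_ku$ on level
  $k$ equals $\Phi_k^T$ times the fine residual of the approximation accumulated so
  far. The update~\eqref{eq:sweep} therefore multiplies the fine error by
  $I-\Phi_kD_i\Phi_k^TL=I-\hat\Pi_i$. The descending half of the cycle contributes
  $\hat E$, and the ascending half contributes its adjoint in the $L$-inner product.
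\end{proof}

\section{Analysis of $E$}\label{sec:analysis}

We first construct the maps $\pi_{k,z}$, then control the accumulation of their
errors in~\eqref{eq:psi}, and finally compare the cycle with the ideal sweeps.

\subsection{Approximation of chains}

In this subsection we fix $(k,z)$ and a pattern, and abbreviate $h=h_k$,
$Q=Q_{k,z}$ and $Q^*=Q^*_{k,z}$. Chains satisfy a Caccioppoli inequality whose
right-hand side involves only a shell.

\begin{lemma}\label{lem:cacc}
  If $t\ge0$ and $b\ge1$ are integers with $t+b\le4h$, every chain satisfies
  \begin{equation*}
    \En_{Q(z,t)}(\bu)\le Cb^{-2}\sum_{j=1}^\nu\ \sum_{t\le|x-z|\le t+b}u_j(x)^2 .
  \end{equation*}
\end{lemma}
\begin{proof}
  Let $\eta(x)=\min\{1,\max\{0,(t+b-|x-z|)/b\}\}$ and $v_j=u_j-u_{j-1}$. On an edge,
  let $\delta w$ be the difference and $\bar w$ the average of the two values of a
  function $w$. Summing over the edges of $Q^*$, put
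  \begin{equation*}
    X_j^2=\sum a\,\overline{\eta^2}\,(\delta u_j)^2,\qquad
    Y_j^2=\sum a\,(\delta\eta)^2\,\bar v_j^{\,2}.
  \end{equation*}
  We have $\mathcal{L}u_j=0$ on the support of $\eta^2v_j$, so summation by parts gives
  $\sum a\,\delta u_j\,\delta(\eta^2v_j)=0$. Moreover,
  \begin{equation*}
    \delta(\eta^2v_j)=\overline{\eta^2}\,(\delta u_j-\delta u_{j-1})
    +2\bar\eta\,\delta\eta\,\bar v_j,\qquad \bar\eta^2\le\overline{\eta^2}.
  \end{equation*}
  The Cauchy--Schwarz inequality yields $X_j\le X_{j-1}+2Y_j$, with $X_0=0$. The claim
  follows because $\eta=1$ on $Q(z,t)$, $|\delta\eta|\le1/b$, and $\delta\eta$ vanishes
  on every edge not contained in the shell.
\end{proof}

\begin{proposition}\label{prop:width}
  There is a linear map $\pi_{k,z}$ with the properties~\eqref{eq:pi}.
\end{proposition}
\begin{proof}
  Let $\mathcal{H}_0$ be the space of chains whose components all have mean zero on
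  $Q$. It has codimension at most $\nu$, and $\En_{Q^*}$ is positive definite on it.
  Diagonalize $\En_Q$ with respect to $\En_{Q^*}$ on $\mathcal{H}_0$. Let $\mathcal{Y}$
  be the span of the eigenvectors with eigenvalue greater than $e^{-2\ell}$ if
  $\ell<n$, and greater than $0$ if $\ell\ge n$. Let $\mathcal{Z}$ be the span of the
  others. We define $I-\pi_{k,z}$ as the $\En_{Q^*}$-orthogonal projection of the space
  of all chains onto $\mathcal{Z}$. The error bound in~\eqref{eq:pi} then follows from
  the Poincar\'e inequality on $Q$. With $\mu=\dim\mathcal{Y}$, the rank of $\pi_{k,z}$
  is at most $\nu+\mu$. It remains to show that $\mu\le C\ell^{d-1}$.

  Let $\kappa$ be a positive integer that will depend only on $d$ and $\Lambda$. By
  Lemma~\ref{lem:cacc} with $t=3h$ and $b=1$, an element of $\mathcal{Y}$ is determined
  by its values on a shell with at most $Ch^{d-1}$ points. This proves the claim if
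  $h\le\kappa\ell$, which includes the case $\ell\ge n$.

  Suppose that $h>\kappa\ell$. Put $b=\lfloor h/\ell\rfloor$, $t_j=3h+jb$ and
  $\En_j=\En_{Q(z,t_j)}$. As quadratic forms on $\mathcal{Y}$,
  \begin{equation*}
    0<\En_0\le\En_1\le\dots\le\En_\ell\le e^{2\ell}\En_0 .
  \end{equation*}
  Taking determinants in a fixed basis, we find $j<\ell$ with
  $\det\En_{j+1}\le e^{2\mu}\det\En_j$. The eigenvalues of $\En_{j+1}$ with respect to
  $\En_j$ are at least $1$, so at least half of them are at most $e^4$. Hence there is a
  subspace $\mathcal{Y}'\subset\mathcal{Y}$ with
  \begin{equation}\label{eq:half}
    \dim\mathcal{Y}'\ge\mu/2,\qquad \En_{j+1}\le e^4\En_j\ \text{ on }\mathcal{Y}'.
  \end{equation}
  Let $b'=\lfloor b/\kappa\rfloor\ge1$, and partition $Q(z,t_{j+1})$ into boxes whose
  sides have between $b'$ and $2b'$ points. The number of boxes that meet the shell
  $t_j\le|x-z|\le t_{j+1}$ is at most
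  \begin{equation*}
    Ch^{d-1}b/(b')^d\le C\kappa^d\ell^{d-1}.
  \end{equation*}
  If all components of $\bu\in\mathcal{Y}'$ have mean zero on each of these boxes, then
  Lemma~\ref{lem:cacc} and the Poincar\'e inequality on the boxes give
  $\En_j(\bu)\le C_3\kappa^{-2}\En_{j+1}(\bu)$, with $C_3$ independent of $\kappa$. We fix
  $\kappa$ so that $C_3\kappa^{-2}<e^{-4}$. Then~\eqref{eq:half} forces $\bu=0$. Therefore
  $\mu/2\le C\nu\kappa^d\ell^{d-1}$.
\end{proof}

\subsection{Approximation of the ideal corrections}

By the product rule there is a constant $C_0$ with
$\|\chi_{k,z}\,\partial\bu\|_L\le C_0\|\bu\|_{k,z}$ for all chains. We also use
repeatedly that, on a fixed level $j$, every edge meets at most $C$ of the cubes
$Q^*_{j,y}$.

\begin{proposition}\label{prop:nested}
  There is a constant $C_4$ such that, if $C_4J\varepsilon\le C_0$, every chain at every
  $(k,z)$ satisfies
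  \begin{equation*}
    \|\psi_{k,z}(\bu)-\chi_{k,z}\,\partial\bu\|_L\le C_4J\varepsilon\,\En_{Q_{k,z}}(\bu)^{1/2},
    \qquad
    \|\psi_{k,z}(\bu)\|_L\le2C_0\|\bu\|_{k,z}.
  \end{equation*}
\end{proposition}
\begin{proof}
  The first inequality implies the second. We argue by induction on $k$, the case
  $k=1$ being trivial. For $1\le j\le k$ let
  \begin{equation*}
    w_j=\sum_{y\in Z_j}\chi_{k,z}(y)\,\psi_{j,y}(\bu).
  \end{equation*}
  Then $w_k=\psi_{k,z}(\bu)$, and $w_1=\chi_{k,z}\,\partial\bu$ by~\eqref{eq:hat}.
  Inserting~\eqref{eq:psi} into $w_{j+1}$ and using~\eqref{eq:hat} again gives
  \begin{equation*}
    w_j-w_{j+1}=\sum_{y\in Z_j}\chi_{k,z}(y)\,\psi_{j,y}(\bu-\pi_{j,y}\bu),\qquad j<k.
  \end{equation*}
  Bounded overlap, the induction hypothesis, \eqref{eq:pi} and~\eqref{eq:inside} yield
  \begin{equation*}
    \|w_j-w_{j+1}\|_L^2\le C\sum_{y:\,\chi_{k,z}(y)\ne0}4C_0^2\varepsilon^2\En_{Q^*_{j,y}}(\bu)
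    \le C_4^2\varepsilon^2\En_{Q_{k,z}}(\bu),
  \end{equation*}
  where $C_4$ does not depend on $j$ or $k$. Summing over the fewer than $J$ values of
  $j$ completes the induction.
\end{proof}

\begin{theorem}\label{thm:upper}
  For every $r\ge C$ there is a symmetric Galerkin V-cycle of radius $r$, with regular
  smoothers and prolongations of full column rank, such that
  \begin{equation*}
    \|E\|_L\le(\log_2n)^4\exp\bigl(-c\,r^{d/(d-1)}\bigr).
  \end{equation*}
  If $r\ge Cn^{1-1/d}$ and the regularity and rank requirements are dropped, one can
  achieve $E=0$.
\end{theorem}
\begin{proof}
  Let $s$ be the largest power of two with $C_2s\le r$, and choose $\ell$
  by~\eqref{eq:ell}. Assume first that $C_4J\varepsilon\le C_0$.

  Consider a step $i$ of level $k\ge1$ and its ideal correction $g_i=e_{i-1}-e_i$. Let
  $\bu_z$, $z\in Z_k$, be the chains from Lemma~\ref{lem:history}, so that
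  $g_i=\sum_z\chi_{k,z}\,\partial\bu_z$. Put
  \begin{equation*}
    \hat g_i=\sum_{z\in Z_k}\psi_{k,z}(\pi_{k,z}\bu_z).
  \end{equation*}
  The generators of the patterns involved are supported in $\omega_i$, so $\hat g_i$ lies
  in the range of $\hat\Pi_i$. We have
  \begin{equation*}
    g_i-\hat g_i=\sum_{z\in Z_k}\Bigl[\chi_{k,z}\,\partial\bu_z-\psi_{k,z}(\bu_z)
    +\psi_{k,z}(\bu_z-\pi_{k,z}\bu_z)\Bigr].
  \end{equation*}
  By Proposition~\ref{prop:nested} and~\eqref{eq:pi}, each bracket has norm at most
  $CJ\varepsilon\,\En_{Q^*_{k,z}}(\bu_z)^{1/2}$. All the chains $\bu_z$ are made of the
  $2\cdot3^d$ errors of levels $k-1$ and $k$. Bounded overlap and~\eqref{eq:ideal}
  therefore give
  \begin{equation}\label{eq:corr}
    \|g_i-\hat g_i\|_L\le CJ\varepsilon\|e_0\|_L .
  \end{equation}
  On level $0$ we have $\hat\Pi_i=\Pi_i$ and take $\hat g_i=g_i=e_{i-1}-e_i$.

  Let $\hat e_0=e_0$ and $\hat e_i=(I-\hat\Pi_i)\hat e_{i-1}$. The range of $\hat\Pi_i$ is
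  contained in that of $\Pi_i$, so $\hat\Pi_ie_i=0$, and hence
  \begin{equation*}
    \hat e_i-e_i=(I-\hat\Pi_i)\bigl(\hat e_{i-1}-e_{i-1}+g_i-\hat g_i\bigr).
  \end{equation*}
  Since $e_{i_{\max}}=0$ and $i_{\max}\le3^dJ$, summing~\eqref{eq:corr} gives
  $\|\hat E\|_L\le CJ^2\varepsilon$. This bound also holds if $C_4J\varepsilon>C_0$, because
  $\|\hat E\|_L\le1$. By Lemma~\ref{lem:structure}, \eqref{eq:pi} and~\eqref{eq:ell}, for
  $r$ above a constant,
  \begin{equation*}
    \|E\|_L\le CJ^4e^{-2\ell}\le\tfrac12J^4\exp\bigl(-c\,r^{d/(d-1)}\bigr).
  \end{equation*}
  If $r\ge Cn^{1-1/d}$, then $\ell\ge n$, so $\varepsilon=0$ and $E=0$.

  It remains to secure regularity and full rank. Add $\alpha I$ to each smoother, add
  to each $P_k$ the extension by zero from $\Omega_{k+1}$ to $\Omega_k$ multiplied by
  $\alpha$, and recompute the Galerkin products. The bounds on the ranges in
  Lemma~\ref{lem:structure} are unchanged. For all but finitely many real $\alpha$ the
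  smoothers are regular and the prolongations have full column rank. Since $E$ depends
  continuously on $\alpha$, a small such $\alpha$ preserves the stated bound.
\end{proof}

\section{Limits of spectral clustering}\label{sec:limits}

We now show that the exponent in Theorem~\ref{thm:upper} cannot be improved, and that
aiming at several clusters does not help. For a cycle index $\gamma<2^{d-1}$ put
\begin{equation*}
  \beta=\frac{d}{d-1-\log_2\gamma}.
\end{equation*}
Thus $\beta=d/(d-1)$ for V-cycles, and $\beta=d/(d-2)$ for cycles of index two in
dimension $d\ge3$. We denote by $\mathcal{K}_q(f)$ the span of the vectors
$(M^{-1}L)^iM^{-1}f$, $0\le i<q$.

\begin{proposition}\label{prop:front}
  Consider a cycle of index $\gamma<2^{d-1}$ and radius $r$, and let $q\ge1$. There are a
  positive integer $g\le C(qmr)^\beta$ and a vector $f\ne0$ supported in the plane
  $x_1=1$ such that every vector in $\mathcal{K}_q(f)$ is supported in $x_1\le g$.
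\end{proposition}
\begin{proof}
  Computing the $q$ spanning vectors calls level $j$ at most $q\gamma^j$ times. Each call,
  together with a product with $L_j$ that may precede it, performs at most $4m+4\le8m$
  products with matrices of level $j$. All other operations are linear combinations. Put
  $w=8qmr$ and $\theta=2^{d-1}/\gamma>1$, and let $k$ be the least integer with
  $w\theta^{-k}<1-1/\theta$.

  We follow the computation while maintaining an integer $t$ and a subspace $\mathcal{F}$
  of right-hand sides. For $f\in\mathcal{F}$, all vectors computed so far are to be
  supported in $x_1\le t$. Initially $t=1$, and $\mathcal{F}$ consists of the vectors
  supported in the first plane, so that $\dim\mathcal{F}=(n-1)^{d-1}$.

  A product with a matrix of level $j$ returns a vector supported in the part of
  $\Omega_j$ where $x_1\le t+r2^j$. If $j<k$, we increase $t$ by $r2^j$. If $j\ge k$, we
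  keep $t$ and require the result to vanish for $x_1>t$. This concerns at most $r$ planes
  of $\Omega_j$, so it imposes at most $r\,((n-1)/2^j)^{d-1}$ linear conditions on $f$.

  The total number of conditions is at most
  \begin{equation*}
    w\,(n-1)^{d-1}\sum_{j\ge k}\theta^{-j}<(n-1)^{d-1},
  \end{equation*}
  so a nonzero $f$ survives. The final value $g$ of $t$ satisfies
  \begin{equation*}
    g\le1+w\sum_{0\le j<k}(2\gamma)^j\le w(2\gamma)^k=w\,(\theta^k)^{\beta-1}.
  \end{equation*}
  By the minimality of $k$ we have $\theta^k\le Cw$, and hence $g\le Cw^\beta$.
\end{proof}

\begin{theorem}\label{thm:lower}
  Consider a cycle of index $\gamma<2^{d-1}$ and radius $r$, and let $q\ge1$ satisfy
  $qmr\le c\,n^{1/\beta}$. There is a right-hand side $f\ne0$ such that, with $u=L^{-1}f$,
  \begin{equation}\label{eq:lower}
    \|u-v\|_L\ge\exp\bigl(-C(qmr)^\beta\bigr)\,\|u\|_L\qquad\text{for all }v\in\mathcal{K}_q(f).
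  \end{equation}
  Consequently, $\|p(M^{-1}L)\|_L\ge\exp(-C(qmr)^\beta)$ for every polynomial $p$ of degree
  at most $q$ with $p(0)=1$. If $M^{-1}$ is nonsingular, the minimal polynomial of
  $M^{-1}L$ has degree greater than $c\,n^{1/\beta}/(mr)$.
\end{theorem}
\begin{proof}
  Take $f$ and $g$ from Proposition~\ref{prop:front}, with $c$ so small that $g\le n-2$.
  Let $u_t$ be the restriction of $u$ to the plane $x_1=t$, and put
  $\sigma_t=\|u_t\|_2+\|u_{t+1}\|_2$. For $2\le t\le n-1$, the equations $Lu=0$ in the plane
  $t$ express $u_{t-1}$ through $u_t$ and $u_{t+1}$. Since $a_{xy}\ge1$ and
  $\|L\|_2\le4d\Lambda$, they give $\sigma_{t-1}\le(1+4d\Lambda)\sigma_t$. Thus
  \begin{equation*}
    \|u\|_L^2=u^*f\le4d\Lambda\,\sigma_1^2\le4d\Lambda\,(1+4d\Lambda)^{2g}\sigma_{g+1}^2 .
  \end{equation*}
  The error $u-v$ vanishes in the plane $0$ and equals $u$ in the planes $g+1$ and $g+2$.
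  Summing its differences in the first direction, we obtain
  $\sigma_{g+1}\le2\sqrt{g+2}\,\|u-v\|_L$. The two estimates prove~\eqref{eq:lower}.

  The second claim follows from $u-p(M^{-1}L)u\in\mathcal{K}_q(f)$. For the third, note that
  the minimal polynomial of a nonsingular matrix can be normalized by $p(0)=1$, so its
  degree cannot be an admissible $q$.
\end{proof}

Combining Theorems~\ref{thm:upper} and~\ref{thm:lower}, we arrive at the main result.

\begin{corollary}\label{cor:main}
  Let $\rho(r)$ be the infimum of $\|E\|_L$ over all V-cycles with $m=1$ and radius $r$.
  Then
  \begin{equation*}
    \exp\bigl(-Cr^{d/(d-1)}\bigr)\le\rho(r)\le(\log_2n)^4\exp\bigl(-c\,r^{d/(d-1)}\bigr)
    \qquad\text{for }C\le r\le c\,n^{1-1/d},
  \end{equation*}
  and $\rho(r)=0$ for $r\ge Cn^{1-1/d}$.
\end{corollary}

The logarithmic factor can be absorbed into the constant $c$ as soon as
$r\ge C(\log_2\log_2n)^{1-1/d}$.

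\begin{remark}\label{rmk:clusters}
  If $M^{-1}$ is Hermitian, then $M^{-1}L$ is self-adjoint in the $L$-inner product, and
  Theorem~\ref{thm:lower} becomes a statement about eigenvalues. Suppose that the
  spectrum lies within distance $\delta\le1/2$ of points
  $\lambda_1,\dots,\lambda_q\in[1/2,1]$. On the spectrum, $p(t)=\prod_i(1-t/\lambda_i)$ has
  modulus at most $2^q\delta$. Under the hypotheses of the theorem we conclude that
  $\delta\ge\exp(-C(qmr)^\beta)$. For $q=2$ this bounds from below the width of any local
  approximation to a two-point spectrum.
\end{remark}

\begin{remark}
  The bound on the minimal polynomial does not need definiteness. It holds for every
  nonsingular complex $(2d+1)$-point matrix whose couplings in the first direction are
  nonzero, for example a Helmholtz matrix. Indeed, Proposition~\ref{prop:front} uses only
  the sparsity of $L$, and the recurrence in the proof above shows that $u$ cannot vanish
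  for all $x_1>g$.
\end{remark}

\section{Direct K-cycles}\label{sec:kcycle}

The case $d=\gamma=2$ lies on the boundary of Theorem~\ref{thm:lower}. Each coarsening
halves the number of unknowns on a line, and the two recursive calls compensate for this
exactly. In this section we show that repeated coarse solves nevertheless cannot replace
wide stencils. Until Corollary~\ref{cor:kcycle}, $d=2$ and $L$ is the Poisson matrix.

The function $x\mapsto e^{\zeta\cdot x}$ is discrete harmonic on $\Z^2$ whenever
$\cosh\zeta_1+\cosh\zeta_2=2$. At the point $(\mathrm{i}\pi/2,\operatorname{arcosh}2)$ of
this complex curve we have $\mathrm{d}\zeta_2/\mathrm{d}\zeta_1=-\mathrm{i}/\sqrt3$, which is
not real. Hence $\xi=\operatorname{Re}\zeta\in\mathbb{R}^2$ is a real analytic local
coordinate on the curve. We fix a square $T=\xi_0+[0,2\tau]^2$ inside this chart and obtain
harmonic functions $u_\xi$, real analytic in $\xi$ near $T$, with
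\begin{equation*}
  u_\xi(x+y)=u_\xi(x)\,u_\xi(y),\qquad |u_\xi(x)|=e^{\xi\cdot x}.
\end{equation*}
Let $\mathcal{X}$ be the complex span of the functions $u_\xi$, $\xi\in T$. The next lemma
says that a subspace of small relative codimension on a large square has no defect at all
on some smaller square. The admissible relative codimension does not depend on the size of
the smaller square.

\begin{lemma}\label{lem:exp}
  There is an absolute constant $c_0>0$, and for every integer $t'\ge0$ a threshold
  $t_*(t')$, with the following property. Let $t\ge t_*(t')$ be an integer, $Q=Q(z,t)$, and
  let $\mathcal{U}\subset\mathcal{X}$ be a subspace such that $\mathcal{U}|_Q$ has codimension
  at most $c_0t$ in $\mathcal{X}|_Q$. Then $\mathcal{U}|_{Q'}=\mathcal{X}|_{Q'}$ for some square
  $Q'=Q(z',t')\subset Q$.
\end{lemma}
\begin{proof}
  Fix a positive integer $b$ with
  \begin{equation}\label{eq:dominance}
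    \sum_{j\in\Z^2\setminus\{0\}}(1+\|j\|_2)\,e^{-b\tau\|j\|_2^2/2}<1,
  \end{equation}
  and set $c_0=1/(8b)$.

  The functions $\xi\mapsto u_\xi(y)$, $|y|\le t'$, span a finite-dimensional space of real
  analytic functions on $T$. Its elements $\phi$ with $\max_T|\phi|=1$ form a compact set,
  and each of them vanishes only on a null set. Hence there are $\Gamma,\delta>0$, depending
  only on $t'$, such that every such $\phi$ is Lipschitz with constant $\Gamma$ and
  \begin{equation}\label{eq:small}
    \operatorname{area}\{\xi\in T:|\phi(\xi)|<\delta\}\le\tau^2/2 .
  \end{equation}
  Put $\mu=\lfloor\sqrt{t/(2b)}\rfloor$. We take $t_*(t')$ so large that $t\ge2t'$,
  $\mu\ge\Gamma\tau/\delta$ and $\mu^2/2>c_0t$ for all $t\ge t_*(t')$. For
  $i\in\{0,\dots,\mu-1\}^2$ let $x_i=z+b\mu i$. Then $Q(x_i,t')\subset Q$.

  Suppose that the conclusion fails for all of these squares. For each $i$ there is then a
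  linear combination $\lambda_i$ of point values in $Q(x_i,t')$ that vanishes on
  $\mathcal{U}$ but not on $\mathcal{X}$. After scaling,
  \begin{equation*}
    \lambda_i(u_\xi)=u_\xi(x_i)\,\phi_i(\xi),
  \end{equation*}
  with $\phi_i$ in the compact set above. By hypothesis, the functionals $\lambda_i$ on
  $\mathcal{X}$ span a space of dimension at most $c_0t$.

  Choose $\xi_*$ uniformly at random in $\xi_0+[0,\tau]^2$ and put
  $\xi_i=\xi_*+\tau i/\mu\in T$. Call $i$ good if $|\phi_i(\xi_i)|\ge\delta$.
  By~\eqref{eq:small}, each $i$ is good with probability at least $1/2$. We fix $\xi_*$ for
  which at least $\mu^2/2$ indices are good, and consider the matrix with entries
  $\lambda_i(u_{\xi_j})$ for good $i,j$. We have
  \begin{equation*}
    \xi_j\cdot x_i=\xi_j\cdot z+b\mu\,\xi_*\cdot i
    +\tfrac{b\tau}{2}\bigl(\|i\|_2^2+\|j\|_2^2-\|i-j\|_2^2\bigr).
  \end{equation*}
  After a scaling of rows and columns, the entries therefore have modulus
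  \begin{equation*}
    e^{-b\tau\|i-j\|_2^2/2}\,\frac{|\phi_i(\xi_j)|}{|\phi_i(\xi_i)|}
    \le e^{-b\tau\|i-j\|_2^2/2}\Bigl(1+\frac{\Gamma\tau}{\delta\mu}\|i-j\|_2\Bigr)
    \le e^{-b\tau\|i-j\|_2^2/2}\,(1+\|i-j\|_2),
  \end{equation*}
  and the diagonal entries have modulus one. By~\eqref{eq:dominance} the scaled matrix is
  strictly diagonally dominant. So at least $\mu^2/2>c_0t$ of the functionals are linearly
  independent, a contradiction.
\end{proof}

By the \emph{two-level method} on level $j$ we mean Algorithm~\ref{alg:cycle} with the exact
coarse solve $L_{j+1}^{-1}$ in line~5. We denote its matrix by $\tilde M_j^{-1}$.

\begin{theorem}\label{thm:kcycle}
  For all positive integers $k,q,m,r$ there is $n_0$ such that the following holds for
  $n\ge n_0$. Let $L$ be the two-dimensional Poisson matrix, let $L_1,\dots,L_k$ be
  nonsingular, and let the matrices of levels $0,\dots,k-1$ have radius $r$. Suppose that, for
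  each $j<k$, the matrix $\tilde M_j^{-1}L_j$ is nonsingular and has a minimal polynomial of
  degree at most $q$. If $L_k$ has radius $r_k$, then
  \begin{equation*}
    r_k>\frac{c_0}{12}\,2^k .
  \end{equation*}
\end{theorem}
\begin{proof}
  For $j<k$ we can write $L_j^{-1}=p(\tilde M_j^{-1}L_j)\tilde M_j^{-1}$ with a polynomial $p$
  of degree less than $q$. Substituting recursively, we compute $L^{-1}f$ by linear
  combinations and a sequence of $\nu$ matrix-vector products, where $\nu$ depends only on
  $k,q,m$. Each product is either with a matrix of range $r2^k$ or with $L_k^{-1}$. Define
  integers $t_\nu=0$ and
  \begin{equation*}
    t_{i-1}=\max\{\lceil t_*(t_i)\rceil,\ t_i+r2^k\},\qquad i=\nu,\dots,1,
  \end{equation*}
  and let $n_0=2t_0+4$. Suppose that $r_k\le c_02^k/12$.

  We run the computation on the right-hand sides $f=L(u|_\Omega)$, $u\in\mathcal{X}$. We claim
  that after $i$ products there are a square $Q_i=Q(z_i,t_i)\subset\Omega$ and a subspace
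  $\mathcal{U}_i\subset\mathcal{X}$ such that
  \begin{itemize}
  \item for $u\in\mathcal{U}_i$, the vector $f$ and all vectors computed so far vanish on $Q_i$;
  \item $\mathcal{U}_i|_{Q_i}=\mathcal{X}|_{Q_i}$.
  \end{itemize}
  For $i=0$ take $z_0=(n/2,n/2)$ and $\mathcal{U}_0=\mathcal{X}$. Then $f$ vanishes on $Q_0$
  because $u$ is harmonic. If product number $i$ is with a matrix of range $r2^k$, we keep the
  center and the subspace.

  Otherwise the product is $w=L_k^{-1}v$, where $v$ vanishes on $Q_{i-1}$. Consider the rows of
  $L_k$ indexed by points of $Q^-=Q(z_{i-1},t_{i-1}-r_k2^k)$. They are linearly independent,
  they are supported in $Q_{i-1}$, and they annihilate $w$. So $w|_{Q_{i-1}}$ lies in a fixed
  space whose dimension is the number of points of $\Omega_k$ in $Q_{i-1}\setminus Q^-$. Since
  $t_{i-1}\ge2^k$, this number is at most
  \begin{equation*}
    4r_k\bigl(2t_{i-1}2^{-k}+1\bigr)\le12\,r_k2^{-k}\,t_{i-1}\le c_0t_{i-1}.
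  \end{equation*}
  Let $\mathcal{U}_i$ consist of those $u\in\mathcal{U}_{i-1}$ for which $w$ vanishes on
  $Q_{i-1}$. Its restriction to $Q_{i-1}$ has codimension at most $c_0t_{i-1}$ in
  $\mathcal{X}|_{Q_{i-1}}$, and Lemma~\ref{lem:exp} provides $Q_i\subset Q_{i-1}$. This proves
  the claim.

  The output of the computation is $u|_\Omega$. It vanishes on $Q_\nu$ for every
  $u\in\mathcal{U}_\nu$, which contradicts $\mathcal{U}_\nu|_{Q_\nu}=\mathcal{X}|_{Q_\nu}\ne\{0\}$.
\end{proof}

\begin{corollary}\label{cor:kcycle}
  Let $L$ be the Poisson matrix in dimension $d\ge2$, fix $m$ and $r$, and let $n$ be large
  enough. Consider a hierarchy of radius $r$ with nonsingular matrices $L_j$, whose coarsest
  grid has at most $r$ points in each direction. Then the matrices $\tilde M_j^{-1}L_j$, $j<K$,
  cannot all be nonsingular and diagonalizable with at most two distinct eigenvalues. For
  $d\ge3$ the same holds for all coefficients $a_{xy}\in[1,\Lambda]$.
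\end{corollary}
\begin{proof}
  Suppose that they are. For $d=2$, Theorem~\ref{thm:kcycle} with $q=2$ and a fixed $k$ such
  that $c_02^k\ge12r$ gives a contradiction. For $d\ge3$, take $M_K^{-1}=L_K^{-1}$ and choose
  the polynomials $p_j$, of degree at most one, so that every coarse solve is exact. This is a
  cycle of index $2<2^{d-1}$ and radius $r$ with $M^{-1}=\tilde M_0^{-1}$. The minimal
  polynomial of $M^{-1}L$ has degree at most two, contrary to Theorem~\ref{thm:lower}.
\end{proof}

\section{Consequences for practice}\label{sec:practice}

\subsection{Sparsified ideal operators}

To restore sparsity, \citet[Section~7.3]{LMO2025} build two-dimensional operators from tensor
products of the one-dimensional ones, and obtain an iterative method. By
Corollary~\ref{cor:kcycle}, no tuning of such operators or of the smoothing parameters can
recover the direct K-cycle on all grids. Remark~\ref{rmk:clusters} limits how close a symmetric
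V-cycle can come to a two-point spectrum, and Theorem~\ref{thm:upper} shows that a single
cluster already attains the same exponent.

\subsection{Elimination of separators}

The growth in Theorem~\ref{thm:kcycle} is attained by nested dissection. For $d=2$, let
$\Sigma_0=\Omega$, and for $k\ge1$ with $4^{k+2}\le n$ let $\Sigma_k$ consist of the points of
$\Omega$ with a coordinate divisible by $4^{k+2}$. A half-open cell of side $4^{k+2}$ contains at
most $2\cdot4^{k+2}$ points of $\Sigma_k$ and at least $(2^{k+4}-1)^2$ points of $\Omega_k$. We can
therefore relabel $\Sigma_k$ cell by cell as a subset of $\Omega_k$. Let $L_k$ be the Schur
complement of $L$ on $\Sigma_k$, extended by the identity on the unused points. Ideal transfer
operators and exact relaxation of the eliminated and unused unknowns make every two-level
method direct. All matrices of level $k$ have range $O(4^k)$, that is, radius $O(2^k)$.

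\subsection{Radius and cost}

The radius measures how far information travels on each level during one cycle, and hence
the width of the halo in a parallel implementation. A tolerance $\epsilon$ is reached in one
cycle with a radius of order $(\log(1/\epsilon)+\log\log n)^{1-1/d}$. By comparison, repeating a
cycle with a fixed convergence factor has a total reach of order $\log(1/\epsilon)$. We do not
claim a saving in arithmetic, since a stencil of radius $r$ may have on the order of $r^d$
entries. The constants in Section~\ref{sec:method} were chosen for ease of proof, and we have
not tested the method numerically.

Sequential smoothers such as lexicographic Gauss--Seidel do not have bounded radius and are
outside our lower bounds. Some restriction of this kind is needed. In two dimensions,
marching followed by a dense solve on one grid line is direct in exact arithmetic and has
linear cost per right-hand side~\citep{BankRose1977,WangXuZhou2022}.

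\section{Conclusion and future work}\label{sec:conclusion}

For uniformly elliptic diffusion on Cartesian grids with standard coarsening, the stencil
radius determines how well a V-cycle can cluster the spectrum. Up to a logarithmic factor, the
optimal convergence factor is $\exp(-\Theta(r^{d/(d-1)}))$, and directness requires a radius of
order $n^{1-1/d}$. For the Poisson matrix, a K-cycle that is direct after two iterations on
every level cannot have bounded stencils in any dimension $d\ge2$.

\subsection{Mesh independence}

The factor $(\log_2n)^4$ in Theorem~\ref{thm:upper} comes from adding the errors of all levels
by the triangle inequality. We have not removed it, and we do not know whether it can be
removed for arbitrary coefficients.

\subsection{Higher cycle indices}

Theorem~\ref{thm:lower} requires $\gamma<2^{d-1}$. Theorem~\ref{thm:kcycle} has no such
restriction, but it assumes $d=2$, constant coefficients and exact clustering on each level.
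Extending it to variable coefficients, or to the bound $r_k\ge c\,2^{(d-1)k}$ in higher
dimensions, would require a counterpart of Lemma~\ref{lem:exp}. Neither theorem covers a
two-dimensional W-cycle whose spectrum is clustered only for the cycle as a whole.

\end{document}
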